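# AN OPTIMALITY-EQUATION FOR SETS OF STRATEGIES THAT IMPROVE ON AVERAGING: THRESHOLD AND ENTROPY REMAINDER

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

We study decision problems in discrete time with countably many states, a general set of admissible strategies, and rest costs with integrable positive parts. Müller [10] proved the optimality-equation under the hypothesis that any two admissible continuations, with mean rest costs $u,u'$, can be replaced by one that costs at most $\min(u,u')+\varepsilon$ in each of the next states. We ask only for the cost

$$\tfrac12(u+u')-\psi(|u-u'|)+\varepsilon ,$$

that is, for a gain $\psi$ over tossing a coin between the two. Here $\psi\ge0$ is $\frac12$-Lipschitz, $\psi(0)=0$ and $\psi\not\equiv0$. Müller's case is $\psi(t)=t/2$. For every such $\psi$, Theorems 13 and 14 show the following.

(i) The hypothesis forces the optimality-equation **if and only if** $\limsup_{t\downarrow0}\psi(t)/t^2=\infty$.

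(ii) In every case the equation holds up to the remainder $\tau(\psi)\,[H(p)+3(1-\max_s p(s))]$, where $H(p)$ is the entropy of the next state. The constant $\tau(\psi)$ is explicit, and for no $\psi$ can it be lowered.

In Section 8 we compare these results with the later lattice conditions, with Giner's interchange theorem and with mixability.

## 1. The dynamic system

We keep the notation of [10]. The data are as follows.

(a) A *horizon* $N\le\infty$, a countable *state space* $\mathscr S$ and a *decision space* $\mathscr D$. We write $h_n=(s_0,d_0,\dots,d_{n-1},s_n)$ for histories and $\mathfrak s_n=(s_0,\dots,s_n)$ for state-histories.

(b) An *initial distribution* $p_0$ and a *law of motion* $p_{n+1}(\cdot\,|h_n,d)$ on $\mathscr S$.

(c) Real *step costs* $c_{n+1}(h_n,d,s)$.

(d) A nonempty set $\Theta$ of *admissible strategies* $\vartheta=(\delta_n)_{0\le n<N}$, where $\delta_n$ maps histories $h_n$ into $\mathscr D$.

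A strategy $\vartheta$ completes each state-history to a history. It thus determines quantities $p_{n+1,\vartheta}(s|\mathfrak s_n)$ and $c_{n+1,\vartheta}(\mathfrak s_n,s)$, and a law $P_\vartheta$ for the state process $(X_n)$. We put $\mathfrak S_n=(X_0,\dots,X_n)$, and call $\mathfrak s_n$ *essential* for $\vartheta$ when $P_\vartheta(\mathfrak S_n=\mathfrak s_n)>0$.

## 2. Notation

The *rest cost* is $R_{n+1,\vartheta}=\sum_{j=n+1}^Nc_{j,\vartheta}(\mathfrak S_j)$. For $N=\infty$ we take the upper limit of the partial sums, although only the identity $R_{n+1,\vartheta}=c_{n+1,\vartheta}(\mathfrak S_{n+1})+R_{n+2,\vartheta}$ will matter. Throughout we assume

(V′) $\quad E_\vartheta(R^+_{n+1,\vartheta}\,|\,\mathfrak S_n=\mathfrak s_n)<\infty$ whenever $\vartheta\in\Theta$ and $\mathfrak s_n$ is essential for $\vartheta$.

This follows from condition (V) of [10].

Let $\Theta_n(\vartheta)$ consist of the admissible strategies that share $\delta_0,\dots,\delta_n$ with $\vartheta$, and let $\Theta_{-1}(\vartheta)=\Theta$. For essential $\mathfrak s_n$ put

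$$v_{n,\vartheta}(\mathfrak s_n)=E_\vartheta(R_{n+1,\vartheta}\,|\,\mathfrak S_n=\mathfrak s_n),\qquad v^*_{\vartheta|n}(\mathfrak s_n)=\inf_{\eta\in\Theta_{n-1}(\vartheta)}v_{n,\eta}(\mathfrak s_n). \tag{1}$$

Both lie in $[-\infty,\infty)$, and both vanish for $n=N<\infty$.

For a distribution $p$ on a countable set we write

$$H(p)=-\sum_sp(s)\ln p(s),\qquad \bar H(p)=H(p)+3\bigl(1-\max_sp(s)\bigr).$$

In upper bounds we use the conventions $0\cdot\infty=0$ and $-\infty+\infty=+\infty$.

## 3. Formulation of the problem

Let $n<N$ and let $\mathfrak s_n$ be essential for $\eta\in\Theta$. Denote by $p^\eta$ the distribution $p_{n+1,\eta}(\cdot\,|\mathfrak s_n)$, restricted to its support, and put

$$T_\eta(\mathfrak s_n)=\sum_sp^\eta(s)\bigl[c_{n+1,\eta}(\mathfrak s_n,s)+v^*_{\eta|n+1}(\mathfrak s_n,s)\bigr]. \tag{2}$$

The *optimality-equation*, formula (34) of [10], reads

$$v^*_{\vartheta|n}(\mathfrak s_n)=\inf_{\eta\in\Theta_{n-1}(\vartheta)}T_\eta(\mathfrak s_n). \tag{3}$$

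We ask when it holds and by how much it can fail. Our hypothesis will concern the family $\mathscr V(\eta,\mathfrak s_n)$ of the functions

$$u_\zeta(s)=c_{n+1,\eta}(\mathfrak s_n,s)+v_{n+1,\zeta}(\mathfrak s_n,s),\qquad\zeta\in\Theta_n(\eta),$$

regarded as random variables under $p^\eta$. Since $u_\zeta(s)=E_\zeta(R_{n+1,\zeta}\,|\,\mathfrak S_{n+1}=(\mathfrak s_n,s))$, their positive parts are integrable by (V′).

## 4

DEFINITION. A *gain function* is a function $\psi:[0,\infty)\to[0,\infty)$, not identically zero, with $\psi(0)=0$ and $|\psi(t)-\psi(t')|\le\frac12|t-t'|$. Its *mean* is

$$M(x,y)=\tfrac12(x+y)-\psi(|x-y|), \tag{4}$$

with $M(x,y)=-\infty$ if $x$ or $y$ equals $-\infty$.

The Lipschitz condition says precisely that $M$ is nondecreasing in both arguments. Moreover

$$M(x+a,y+a)=M(x,y)+a,\qquad\min(x,y)\le M(x,y)\le\tfrac12(x+y). \tag{5}$$

As a scale of comparison we use the gain functions $\psi_0(t)=t/2$ and

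$$\psi_\tau(t)=\tau\ln\cosh\frac t{2\tau}=\frac12\int_0^t\tanh\frac r{2\tau}\,dr,\qquad\tau>0.$$

Their means are $L_0=\min$ and $L_\tau(x,y)=-\tau\ln\bigl[\frac12(e^{-x/\tau}+e^{-y/\tau})\bigr]$. The integral shows that $\psi_\tau(t)$ is continuous and decreasing in $\tau\ge0$, and that $\psi_\tau(t)/t^2$ decreases in $t$. For $\tau>0$ we also have

$$\tfrac12t-\tau\ln2\le\psi_\tau(t)\le t^2/(8\tau). \tag{6}$$

The constant in our remainder is

$$\tau(\psi)=\max\{\tau\ge0:\ \psi(t)\le\psi_\tau(t)\text{ for all }t\ge0\}. \tag{7}$$

The maximum exists, because this set contains $0$, is closed, and is bounded by (6).

## 5

LEMMA. *Let $\psi$ be a gain function and $\kappa=\sup_{t>0}\psi(t)/t^2\in(0,\infty]$. Then*

$$\frac1{12\kappa}\le\tau(\psi)\le\frac1{8\kappa}.$$

*In particular $\tau(\psi)=0$ if and only if*

$$\limsup_{t\downarrow0}\psi(t)/t^2=\infty. \tag{8}$$

*Proof.* The upper bound follows from (6). For the lower bound let $\kappa<\infty$, $\tau=1/(12\kappa)$ and $t_1=1/(4\kappa)$. Then $\tau\ln2<1/(16\kappa)$, so (6) gives $\psi_\tau(t_1)\ge1/(16\kappa)=\kappa t_1^2$. Hence $\psi_\tau(t)\ge\kappa t^2\ge\psi(t)$ for $t\le t_1$. For $t\ge t_1$,

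$$\psi(t)\le\kappa t_1^2+\tfrac12(t-t_1)=\tfrac12t-\frac1{16\kappa}\le\psi_\tau(t).$$

Finally, since $\psi(t)\le t/2$, the equality $\kappa=\infty$ is equivalent to (8). ∎

For instance, $\psi(t)=a\min(t,1)^r$ with $r\ge1$ and $0<a\le1/(2r)$ satisfies (8) exactly when $r<2$, however small $a$ is.

## 6

DEFINITION. (a) On an arbitrary probability space, let $\mathscr V$ be a nonempty family of random variables $v$ with values in $[-\infty,\infty)$ and $Ev^+<\infty$. Let $\operatorname{co}\mathscr V$ be the set of their finite convex combinations, and put

$$\mathscr U=\Bigl\{f\in L^1:\ \inf_{w\in\operatorname{co}\mathscr V}E(w-f)^+=0\Bigr\}. \tag{9}$$

We call $\mathscr V$ *$\psi$-complete* if $M(f,f')\in\mathscr U$ for all $f,f'\in\mathscr U$.

(b) We call $\Theta$ *$\psi$-complete* if all the families $\mathscr V(\eta,\mathfrak s_n)$ of Section 3 are $\psi$-complete.

The set $\mathscr U$ is closed in $L^1$. It is *increasing*, meaning that it contains every integrable majorant of any of its members. It contains $\max(v,a)$ for $v\in\mathscr V$ and $a\in\mathbf R$. Since $Ew\le Ef+E(w-f)^+$, we have

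$$\inf_{v\in\mathscr V}Ev\le Ef\qquad\text{for all }f\in\mathscr U. \tag{10}$$

The next lemma allows the property to be checked on pairs of strategies. In particular, it covers the hypothesis stated in the introduction.

## 7

LEMMA. *Let $\mathscr W=\mathscr V$ or $\mathscr W=\operatorname{co}\mathscr V$. Suppose that for all $u,u'\in\mathscr W$, $a\in\mathbf R$ and $\varepsilon>0$ there is $w\in\mathscr W$ with*

$$E\bigl(w-\max(M(u,u'),a)\bigr)^+\le\varepsilon. \tag{11}$$

*Then $\mathscr V$ is $\psi$-complete.*

*Proof.* Define $\mathscr U'$ by (9) with $\mathscr W$ in place of $\operatorname{co}\mathscr V$. It is a closed increasing subset of $\mathscr U$.

Given $f,f'\in\mathscr U'$ and $\varepsilon>0$, choose $u,u'\in\mathscr W$ such that $e=(u-f)^++(u'-f')^+$ has $Ee<\varepsilon$. By monotonicity and (5), the integrable function $h=M(f,f')+e$ majorizes $M(u,u')$. So (11) gives $\max(h,a)\in\mathscr U'$ for all $a$. Letting $a\to-\infty$ and then $\varepsilon\to0$, we find $M(f,f')\in\mathscr U'$.

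It remains to show $\mathscr U\subset\mathscr U'$. By what we have just proved and (5), $\mathscr U'$ contains the midpoint of any two of its members. Being closed, it is convex. Let $f\in\mathscr U$, and take $w=\sum\alpha_iv_i\in\operatorname{co}\mathscr V$ with $E(w-f)^+<\varepsilon$. The functions $w_a=\sum\alpha_i\max(v_i,a)$ belong to $\mathscr U'$ and decrease to $w$ as $a\to-\infty$. Thus $E(w_a-f)^+<\varepsilon$ for some $a$. Then $\max(f,w_a)\in\mathscr U'$ lies within $\varepsilon$ of $f$, and so $f\in\mathscr U'$. ∎

## 8

*Remark.* Weak completeness in the sense of [10] implies (11) with $M=\min$. Conditions of the same kind are Rishel's relative completeness [11] and the lattice properties of Striebel [12] and El Karoui [4]. Jacka and Vidmar [8, Assumption 5.3] weaken these by a truncation, which we have taken over in (11). All of them require that the minimum itself be approximately attainable, so they correspond to the single gain function $\psi_0$.

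Giner [6] and Chancelier, De Lara and Tran [3, Theorem 6] showed that infimum and expectation commute on $\mathscr V$ if and only if $\inf_{\mathscr V}Ev\le E\min_iv_i$ for every finite subfamily $(v_i)$. Any sufficient condition for the interchange must of course imply theirs. Our point is that a small gain over the average of *two* members already does so, and that (8) says exactly how small the gain may be. We also treat families for which their condition fails. A different question of necessity, concerning sets of transition laws and all rewards at once, is answered in [7].

For $\psi=\psi_\tau$ with $\tau>0$, Definition 6(a) is Vovk's $(1/\tau)$-mixability [13] of $\mathscr U$. In that case the remainder $\tau H(p)$ is a direct consequence of his aggregating inequality. For smooth losses, mixability is characterized by curvature in [2], [5]. Mixability demands the gain $\psi_\tau(t)$ at *every* distance $t$. By (7), we obtain the same coefficient $\tau$ as soon as $\psi(t)\ge\psi_\tau(t)$ at *one* distance $t>0$, even if $\psi$ vanishes near $0$ and near $\infty$.

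## 9

EXAMPLES. Let $\mathscr V$ be a family of nonnegative integrable functions on $(\mathscr S,p)$. Take $N=2$, $\mathscr D=[0,\infty)$, a fixed initial state, a fixed $\delta_0$, and $p_1=p$, $c_1=0$, $c_2=d_1$. Admit the decision functions $\delta_1(h_1)=w(s_1)$ with $w\in\mathscr V$. Then $\mathscr V$ is the only nontrivial family of Section 3.

(a) Let $\mathscr S=\{1,2,\dots\}$ and $p(s)=2^{-s}$. Let $\mathscr V$ consist of all integrable $w\ge0$ with

$$\liminf_{j\to\infty}\frac{w(2j-1)+w(2j)}j>0.$$

For $\psi(t)=t/4$ and $x,y\ge0$ we have $M(x,y)\ge(x+y)/4$. Hence $\mathscr V$ is stable under $M$, and so it is $\psi$-complete for a gain function satisfying (8). The members $s\,1_{\{s\text{ even}\}}$ and $s\,1_{\{s\text{ odd}\}}$ have minimum $0$, whereas no member is bounded. So the hypotheses of [10] and [8] both fail.

(b) Let $\mathscr S=\{1,2\}$, $p=(\frac13,\frac23)$ and $\mathscr V=\{(0,3),(1,1),(3,0)\}$. Take $\psi(t)=(t/2-1)^+$. Since $t/2-\psi_\tau(t)$ increases to $\tau\ln2$, we have $\tau(\psi)=1/\ln2$. Here

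$$\mathscr U=\{(x,y)\in[0,\infty)^2:\ \chi(x)+\chi(y)\le1\},\qquad\chi(x)=\max\Bigl(1-\frac x2,\ \frac{3-x}4,\ 0\Bigr).$$

The function $\chi$ is convex, and $\chi(x+1)\le\frac12\chi(x)$ for $x\ge0$. As $M(x,x')$ equals either $\frac12(x+x')$ or $\min(x,x')+1$, we get $\chi(M(x,x'))\le\frac12(\chi(x)+\chi(x'))$. Therefore $\mathscr V$ is $\psi$-complete.

At $n=0$ the left side of (3) is $1$ and the right side is $0$, so Giner's condition fails. Mixability also fails for every $\tau$. Indeed, $(1,1)$ and $(3,0)$ both have the minimal expectation $1$, and their $L_\tau$-mean has a smaller one.

## 10

The main step is to show that two members of $\mathscr U$ can be joined along any event, at a price that depends neither on the members nor on the event.

LEMMA. *Let $\mathscr V$ be $\psi$-complete, $\tau\ge\tau(\psi)$ and $b=\frac32\tau$. Then for all $f,f'\in\mathscr U$, every event $B$ and every $x\in(0,1]$,*

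$$(f+bx)\,1_B+\Bigl(f'+b+\tau\ln\frac1x\Bigr)1_{B^c}\in\mathscr U. \tag{12}$$

*Proof.* Since $\mathscr U$ is closed, we may assume $\tau>\tau(\psi)$.

(a) *Constants.* By (7) there is $t>0$ with $\psi(t)>\psi_\tau(t)$. So we can choose $m$ with

$$0\le M(0,t)<m<L_\tau(0,t)\le\tau\ln2 .$$

Then

$$\lambda:=\tfrac12e^{m/\tau}(1+e^{-t/\tau})=e^{(m-L_\tau(0,t))/\tau}<1 .$$

Define $\gamma(z)=be^{z/\tau}$ for $z\le0$ and $\gamma(z)=b+z$ for $z\ge0$. We have

$$\gamma(z)\le be^{z/\tau}\quad(z\in\mathbf R),\qquad\gamma(z)\le b+z\quad(z\ge-\tau\ln2). \tag{13}$$

The first inequality holds because $b\ge\tau$. For the second, the convex function $be^{z/\tau}-b-z$ vanishes at $0$ and equals $\tau(\ln2-\frac34)<0$ at $-\tau\ln2$. Put

$$W_z=(f+\gamma(-z))\,1_B+(f'+\gamma(z))\,1_{B^c},\qquad z\in\mathbf R.$$

The function in (12) is $W_z$ for $z=\tau\ln(1/x)$. We prove that all the $W_z$ belong to $\mathscr U$.

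(b) *Each $W_z$ strictly exceeds the mean of two others.* Let $z\ge0$, $z'=z-m$ and $z''=z-m+t$. On $B^c$, the second inequality of (13), monotonicity and (5) give

$$M(W_{z'},W_{z''})\le f'+b+z-m+M(0,t)=W_z-(m-M(0,t)).$$

On $B$, we bound $M$ by the arithmetic mean and use the first inequality of (13):

$$M(W_{z'},W_{z''})\le f+\tfrac12b\bigl(e^{(m-z)/\tau}+e^{(m-t-z)/\tau}\bigr)=W_z-(1-\lambda)be^{-z/\tau}.$$

For $z<0$ we take $z'=z+m$ and $z''=z+m-t$, and exchange the roles of $(f,B)$ and $(f',B^c)$.

Now fix $r>0$ and put

$$\rho=\min\bigl(m-M(0,t),\ (1-\lambda)be^{-r/\tau}\bigr)>0.$$

We have shown that for each $z\in[-r,r]$ there are real numbers $z',z''$ with

$$M(W_{z'},W_{z''})\le W_z-\rho. \tag{14}$$

(c) *Descent.* Let $\Delta=|f-f'|$ and $e_j=(\Delta-\min(j\rho,r))^+$. We show by induction on $j\ge0$ that

$$W_z+e_j\in\mathscr U\qquad\text{for all }z\in\mathbf R. \tag{15}$$

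For $j=0$ this holds because $W_z+\Delta\ge f$. Assume it for $j$.

If $z>r$, then $\gamma(z)\ge r$ and $e_{j+1}\ge(\Delta-r)^+$, so $W_z+e_{j+1}\ge f$. If $z<-r$, then likewise $W_z+e_{j+1}\ge f'$. If $|z|\le r$, then (5) and (14) give

$$W_z+e_{j+1}\ge W_z-\rho+e_j\ge M(W_{z'}+e_j,\,W_{z''}+e_j),$$

and the right side lies in $\mathscr U$ by the induction hypothesis and $\psi$-completeness. As $\mathscr U$ is increasing, (15) follows for $j+1$ in all three cases.

For large $j$, (15) says that $W_z+(\Delta-r)^+\in\mathscr U$. Since $\Delta$ is integrable and $\mathscr U$ is closed, letting $r\to\infty$ gives $W_z\in\mathscr U$. ∎

## 11

LEMMA. *Let $\mathscr V$ be $\psi$-complete, $\tau=\tau(\psi)$, $I=\inf_{v\in\mathscr V}Ev$ and $v^*=\operatorname{ess\,inf}\mathscr V$.*

(a) *If the probability space is countable, with positive point masses $p(s)$, then*

$$Ev^*\le I\le Ev^*+\tau\bar H(p).$$

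(b) *If in addition $I>-\infty$, and $v\in\mathscr V$ satisfies $Ev\le I+\varepsilon$, then for every $s$*

$$v(s)\le v^*(s)+\tau\bigl(3-\ln p(s)\bigr)+\varepsilon/p(s).$$

(c) *If $\tau=0$, then on any probability space and for any sub-$\sigma$-field $\mathscr G$,*

$$\operatorname*{ess\,inf}_{v\in\mathscr V}E(v|\mathscr G)=E(v^*|\mathscr G)\quad\text{a.s.}$$

*Proof.* (a) The left inequality is clear. Let $A_1,\dots,A_k$ be a partition with probabilities $q_i>0$, and let $f_1,\dots,f_k\in\mathscr U$. Put $F_1=f_1$ and

$$F_i=(F_{i-1}+bq_i)\,1_{A_i^c}+(f_i+b-\tau\ln q_i)\,1_{A_i},\qquad2\le i\le k.$$

By Lemma 10, $F_k\in\mathscr U$. On $A_i$ we have

$$F_k=f_i+b\sum_{j>i}q_j+1_{\{i\ge2\}}\,(b-\tau\ln q_i).$$

Since $\sum_{j>i}q_j\le1-q_1$ and $2b=3\tau$, inequality (10) yields

$$I\le\sum_{i=1}^kE(f_i1_{A_i})+\tau\bigl[H(q)+3(1-q_1)\bigr]. \tag{16}$$

Enumerate the points as $s^1,s^2,\dots$, with $p(s^1)$ maximal. Apply (16) to the partition $\{s^1\},\dots,\{s^l\},A$, where $A$ is the rest of the space and is omitted if empty. This partition has entropy at most $H(p)$.

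For any real $a_i>v^*(s^i)$, choose $v_i\in\mathscr V$ with $v_i(s^i)\le a_i$, and use $\max(v_i,a_i)\in\mathscr U$ on $\{s^i\}$. On $A$ use $v_0^+$, for a fixed $v_0\in\mathscr V$. Letting $a_i\downarrow v^*(s^i)$, we obtain

$$I\le\sum_{i\le l}p(s^i)v^*(s^i)+E(v_0^+1_A)+\tau\bar H(p).$$

As the points are exhausted, the second term tends to $0$. The first tends to $Ev^*\in[-\infty,\infty)$, because $v^*\le v_0^+$.

(b) Here $v$ is integrable, so $v\in\mathscr U$. Given a real $a>v^*(s)$, choose as above $f'\in\mathscr U$ with $f'(s)=a$. Apply (12) with $f=v$, $B^c=\{s\}$ and $x=p(s)$. By (10),

$$Ev-\varepsilon\le I\le Ev+p(s)\bigl[a-v(s)+2b-\tau\ln p(s)\bigr].$$

Now let $a\downarrow v^*(s)$.

(c) With $\tau=0$ and $B=\{f\le f'\}$, (12) shows that $\mathscr U$ is stable under minima. Since $v^*$ is the infimum of a sequence in $\mathscr V$ and $\mathscr U$ is closed, $\max(v^*,a)\in\mathscr U$ for all real $a$.

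Let $Y$ be the left side of the assertion. For $f\in\mathscr U$ and $w\in\operatorname{co}\mathscr V$,

$$Y\le E(w|\mathscr G)\le E(f|\mathscr G)+E\bigl((w-f)^+|\mathscr G\bigr).$$

So $Y\le E(f|\mathscr G)$ by (9). Taking $f=\max(v^*,a)$ and letting $a\to-\infty$ gives $Y\le E(v^*|\mathscr G)$. The reverse inequality is clear. ∎

Part (c) is the conditional interchange for which lattice properties are assumed on general probability spaces, as in [4], [8]. It has a converse. If a family $\mathscr V$ satisfies $I=Ev^*>-\infty$, then $v^*\in\mathscr U$ and hence $\mathscr U=\{f\in L^1:f\ge v^*\}$. This set is stable under every mean (4). So, for $I>-\infty$ and any $\psi$ satisfying (8), $\psi$-completeness is necessary as well as sufficient for $I=Ev^*$.

## 12. A recurrence formula

Let $\mathfrak s_n$ be essential for $\vartheta$. It is then essential for every $\eta\in\Theta_{n-1}(\vartheta)$. All $\zeta\in\Theta_n(\eta)$ have the same transition law $p^\eta$ and the same step cost at $\mathfrak s_n$. Conditioning on $X_{n+1}$, which (V′) permits, gives

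$$v_{n,\zeta}(\mathfrak s_n)=\sum_sp^\eta(s)u_\zeta(s),$$

as in [10, (33)]. The set $\Theta_{n-1}(\vartheta)$ is the union of the sets $\Theta_n(\eta)$ over its members $\eta$. Hence, by (1) and (2),

$$\begin{aligned}v^*_{\vartheta|n}(\mathfrak s_n)&=\inf_{\eta\in\Theta_{n-1}(\vartheta)}\ \inf_{u\in\mathscr V(\eta,\mathfrak s_n)}\sum_sp^\eta(s)u(s),\\ T_\eta(\mathfrak s_n)&=\sum_sp^\eta(s)\inf_{u\in\mathscr V(\eta,\mathfrak s_n)}u(s).\end{aligned} \tag{17}$$

## 13. Optimality-equation

THEOREM. *Assume* (V′), *and let $\Theta$ be $\psi$-complete for a gain function $\psi$. Let $\vartheta\in\Theta$, $0\le n<N$, and let $\mathfrak s_n$ be essential for $\vartheta$.*

(a) *With both infima taken over $\eta\in\Theta_{n-1}(\vartheta)$,*

$$\inf_\eta T_\eta(\mathfrak s_n)\ \le\ v^*_{\vartheta|n}(\mathfrak s_n)\ \le\ \inf_\eta\bigl\{T_\eta(\mathfrak s_n)+\tau(\psi)\,\bar H(p^\eta)\bigr\}. \tag{18}$$

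(b) *If $\limsup_{t\downarrow0}\psi(t)/t^2=\infty$, then the optimality-equation* (3) *holds, whether or not the entropies are finite.*

(c) *Suppose that $v^*_{\vartheta|n}(\mathfrak s_n)$ is finite and $v_{n,\vartheta}(\mathfrak s_n)\le v^*_{\vartheta|n}(\mathfrak s_n)+\varepsilon$ for some $\varepsilon\ge0$. Then, whenever $p^\vartheta(s)>0$,*

$$v_{n+1,\vartheta}(\mathfrak s_n,s)\le v^*_{\vartheta|n+1}(\mathfrak s_n,s)+\tau(\psi)\bigl(3-\ln p^\vartheta(s)\bigr)+\varepsilon/p^\vartheta(s).$$

*Proof.* (a) Apply Lemma 11(a) to each family $\mathscr V(\eta,\mathfrak s_n)$ and insert the result in (17).

(b) By Lemma 5, $\tau(\psi)=0$, so the two bounds in (18) coincide.

(c) By (17), the infimum of the expectations over $\mathscr V(\vartheta,\mathfrak s_n)$ is at least $v^*_{\vartheta|n}(\mathfrak s_n)$. So Lemma 11(b) applies to $v=u_\vartheta$. The step cost cancels from the two sides. ∎

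By Lemma 7, the theorem of [10] is contained in the case $\psi(t)=t/2$ of (b). Part (c) is the corresponding form of the principle of optimality.

## 14. The converse

THEOREM. *Let $\psi$ be a gain function that violates* (8), *so that $\tau=\tau(\psi)>0$. Let $2\le N<\infty$, let $\mathscr S$ be finite, and take any initial distribution and any law of motion that does not depend on the decisions. Then there are a decision space, step costs and a $\psi$-complete set $\Theta$ such that all the values* (1) *are finite and*

$$v^*_{\vartheta|n}(\mathfrak s_n)=\inf_{\eta\in\Theta_{n-1}(\vartheta)}T_\eta(\mathfrak s_n)+\tau H\bigl(p_{n+1}(\cdot\,|\mathfrak s_n)\bigr) \tag{19}$$

*for all $\vartheta\in\Theta$, all $n\le N-2$ and all essential $\mathfrak s_n$. Moreover, any two members $u,u'$ of a family $\mathscr V(\eta,\mathfrak s_n)$ admit a member $w$ with $w\le M(u,u')$ everywhere.*

*Proof.* Let $\mathscr D$ be the set of strictly positive probability vectors on $\mathscr S$, and put

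$$c_{n+1}(h_n,d,s)=-\tau\ln d(s_n).$$

Admit all strategies for which $\delta_0$ is constant and $\delta_n(h_n)$ depends only on $(s_0,\dots,s_{n-1})$ for $n\ge1$. Condition (V′) holds because $\mathscr S$ and $N$ are finite.

(a) *Completeness.* For $n=N-1$ the family $\mathscr V(\eta,\mathfrak s_n)$ has a single member. For $n\le N-2$ its members have the form

$$u(s)=a-\tau\ln d(s)+\beta(s).$$

Here $a$ is a constant fixed by $\eta$ and $\mathfrak s_n$, the vector $d\in\mathscr D$ is the decision at time $n+1$, and $\beta(s)$ is the mean cost of the later decisions given $\mathfrak S_{n+1}=(\mathfrak s_n,s)$.

Let $u,u'$ correspond to $(d,\beta)$ and $(d',\beta')$. The decisions after time $n+1$ may depend on $s_{n+1}$, and their cost does not depend on $d$. So the pair $\bigl(\frac12(d+d'),\min(\beta,\beta')\bigr)$ also defines a member $w$. By monotonicity, (5) and $\psi\le\psi_\tau$,

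$$w=a+L_\tau(-\tau\ln d,\,-\tau\ln d')+\min(\beta,\beta')\le L_\tau(u,u')\le M(u,u').$$

By Lemma 7, $\Theta$ is $\psi$-complete.

(b) *The values.* Given $\mathfrak s_n$, the cost $-\tau\ln d_n(s_n)$ has infimum $0$. Each later decision $d_j$ is an arbitrary function of $\mathfrak S_{j-1}$, and these functions can be chosen independently of one another. Gibbs' inequality gives

$$\inf_{d\in\mathscr D}\sum_sq(s)\ln\frac1{d(s)}=H(q)$$

for every distribution $q$ on $\mathscr S$. Hence, for $n\le N-1$,

$$v^*_{\vartheta|n}(\mathfrak s_n)=G_n(\mathfrak s_n):=\tau\,E\Bigl(\sum_{j=n+1}^{N-1}H\bigl(p_j(\cdot\,|\mathfrak S_{j-1})\bigr)\Bigm|\mathfrak S_n=\mathfrak s_n\Bigr).$$

For $n\le N-2$ it follows that

$$\inf_\eta T_\eta(\mathfrak s_n)=\sum_sp_{n+1}(s|\mathfrak s_n)\,G_{n+1}(\mathfrak s_n,s)=G_n(\mathfrak s_n)-\tau H\bigl(p_{n+1}(\cdot\,|\mathfrak s_n)\bigr).$$

This is (19). ∎

We note three consequences.

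First, if (8) fails, then (3) fails in a $\psi$-complete system with two states and $N=2$. Together with Theorem 13(b), this proves statement (i) of the introduction.

Second, the remainders in (18) and (19) agree to leading order. Put $\alpha=1-\max_sp(s)$. From $-\ln p(s)\ge1-p(s)\ge\alpha$ we get $\alpha\le H(p)$, and therefore

$$H(p)\le\bar H(p)\le\min\bigl(4H(p),\,H(p)+3\bigr).$$

Also $H(p)\ge\alpha\ln(1/\alpha)$. Thus $\bar H(p)/H(p)\to1$ both as $H(p)\to\infty$ and as $H(p)\downarrow0$. In particular, for no $\psi$ can $\tau(\psi)$ be replaced in (18) by a smaller constant. This proves statement (ii).

Third, $\bar H$ cannot in general be replaced by $H$ in (18). In Example 9(b) the two sides of (3) differ by $1$, while $\tau(\psi)H(p)=\log_23-\frac23<1$. We do not claim that the factor $3$ in $\bar H$ is the best one.

## 15

*Remark.* The reduction of the optimality-equation to an interchange of infimum and expectation follows [10], whose Lemma 7 is replaced here by Lemmas 10 and 11. The set $\mathscr U$ and the comparison with exponential means are adapted from the theory of prediction with expert advice [13], [5]. The descent in Lemma 10 is a form of the familiar barrier argument for monotone difference schemes. Theorem 14 rests on Kelly's observation [9] that under logarithmic costs the value of knowing the state equals its entropy; see also [1].
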